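# Greedy Sensor Selection: 90% D-Efficiency for Large Budgets Based on Leverage Scores

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the greedy selection of $k$ out of $N$ sensors, without repetition, to maximize the determinant of the Fisher information matrix (FIM) of an $n$-dimensional linear model. The known $(1-1/e)$ guarantee for the `Ratio` algorithm of Liu et al. contains an instance-dependent constant that can make it arbitrarily weak. We prove a guarantee that is uniform over all instances. If $k\ge C_0\,n(1+\log^* n)$, where $C_0$ is an absolute constant and $\log^*$ is the iterated logarithm, then the unmodified algorithm attains at least 90% of the optimal value of $\det(\mathrm{FIM})^{1/n}$. For the same budgets, this also holds for greedy selection with any positive definite prior. Conversely, there are instances with arbitrarily large $k/n$ on which the algorithm attains less than 96.9%. The proof uses a potential function of the eigenvalues of the FIM in place of submodularity. Our constant $C_0$ is large, and the exact worst-case efficiency remains open.**

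***Index Terms*—Greedy sensor selection, D-optimal design, D-efficiency, leverage score, potential function.**

## I. Introduction

A sensor network can often activate only some of its nodes. For a linear observation model, a standard choice is the set of $k$ sensors whose Fisher information matrix (FIM) has the largest determinant [2]. This set is hard to find, so sensors are commonly added one at a time by a greedy rule. Besides being cheap, such a rule gives *nested* selections: the budget can grow without removing an installed sensor. We ask how much information the greedy rule loses in the worst case.

### A. Related Prior Works

Shamaiah et al. [3] regularize the FIM and apply the $(1-1/e)$ bound for submodular maximization [4]. Related bounds for a shifted log-determinant appear in [5], [6]. Liu et al. [1] propose the `Ratio` algorithm, which needs no regularization. Their main result [1, Theorem 1] is

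$$
\log\det \mathbf F(\mathcal S_{\rm ratio})\ge\Big(1-\frac1e\Big)\log\det \mathbf F(\mathcal S_{\rm opt})+\frac1e\log\det \mathbf F(\mathcal N)+\Big(1-\frac1k\Big)^k n\log\epsilon . \tag{1}
$$

Here $\mathcal N$ is the ground set, and $\epsilon$ must in particular be smaller than the norm of every whitened measurement vector. For $k\ge2$, a single very weak sensor therefore drives the right-hand side to $-\infty$.

A scale-free measure is the *D-efficiency*, the $n$th root of the ratio of the achieved determinant to the optimal one. Three kinds of results are known for greedy selection in this measure.

- For $k=n$, an efficiency of order $1/n$ is guaranteed [7]. Di Summa et al. [8] obtain order $1/\log n$ after an ellipsoidal rounding.
- If a sensor may be selected repeatedly, the efficiency tends to one as $k$ grows [9], [10].
- Without repetition, the closest result is due to Osinsky and Kozyrev [11]. They show that greedy additions to a specially prepared set of $2n-1$ vectors retain $6^{-n/2}$ of the maximum volume, which is efficiency $1/6$.

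Other methods have stronger guarantees. Rounding the convex relaxation gives efficiency $1/e$ for every $k\ge n$ [12], and Fedorov's exchange method gives $(k-n-1)/k$ [13]. These methods treat one budget at a time, and their selections need not be nested.

### B. Contributions

We keep the algorithm of [1] and strengthen its guarantee. Let $L=1+\log^* n$.

1) For $k\ge C_0nL$, with $C_0$ an absolute constant, the `Ratio` algorithm has efficiency at least $0.9$ on every instance, even relative to the convex relaxation. To our knowledge, the best earlier constant for greedy additions without repetition is the $1/6$ of [11].
2) For the same budgets, the same bound holds for the regularized problem and algorithm of [3], whatever the regularization parameter.
3) The constant $0.9$ cannot be raised to $0.969$, however large $k/n$ is. Thus the asymptotic optimality in [9], [10] fails without repetition. Moreover, no rule that produces nested selections can guarantee $0.99$ for all large budgets.

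Section II states the problem and a certificate of efficiency. Section III bounds this certificate along the greedy iterations. Section IV contains the performance results, and Section V concludes.

*Notations:* Calligraphic letters denote sets, and bold letters denote vectors and matrices. Logarithms are natural, and $(a)_+=\max\{a,0\}$. The integer $\log^*n$ is the number of times $\log$ must be applied to $n$ to reach a value at most one. We often use the arithmetic-geometric mean (AM-GM) inequality $\det(\mathbf M\mathbf X)^{1/n}\le\operatorname{tr}(\mathbf M\mathbf X)/n$ for $\mathbf M,\mathbf X\succeq\mathbf 0$.

## II. Problem Analysis and Statement

### A. Sensor Selection Based on Linear Models

Sensor $i\in\mathcal N=\{1,\dots,N\}$ observes $\boldsymbol\phi_i^{\rm T}\boldsymbol\alpha$ in independent standard Gaussian noise, where $\boldsymbol\alpha\in\mathbb R^n$ is unknown. As in [1], the vectors $\boldsymbol\phi_i$ span $\mathbb R^n$. The FIM of $\mathcal S\subseteq\mathcal N$ is $\mathbf F(\mathcal S)=\sum_{i\in\mathcal S}\boldsymbol\phi_i\boldsymbol\phi_i^{\rm T}$, and the problem is

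$$
\mathbf P_0:\quad\max_{\mathcal S\subseteq\mathcal N,\ |\mathcal S|=k}\ \log\det\mathbf F(\mathcal S). \tag{2}
$$

We write $\mathcal S_{\rm opt}$ for an optimal set. The case $k=N$ is trivial, so we assume $n\le k<N$ throughout.

### B. Problem Reformulation and Analysis

For a weight vector $\mathbf x\ge\mathbf 0$, let $\mathbf F(\mathbf x)=\sum_ix_i\boldsymbol\phi_i\boldsymbol\phi_i^{\rm T}$. Let $D_k$ be the maximum of $\det\mathbf F(\mathbf x)$ over $\mathbf x\in[0,1]^N$ with $\sum_ix_i=k$. This is the relaxation of [2], so $D_k\ge\det\mathbf F(\mathcal S_{\rm opt})$.

*Definition 1 (Efficiency):* The efficiency of a set $\mathcal S$ of $k$ sensors relative to the relaxation is

$$
\eta(\mathcal S)=\big(\det\mathbf F(\mathcal S)/D_k\big)^{1/n}. \tag{3}
$$

*Definition 2 (Leverage Deficit):* Let $\mathbf F(\mathcal S)\succ\mathbf 0$. The leverage score of sensor $i$ is $\tau_i=\boldsymbol\phi_i^{\rm T}\mathbf F^{-1}(\mathcal S)\boldsymbol\phi_i$. With $\ell(\mathcal S)=\max_{i\notin\mathcal S}\tau_i$, the leverage deficit of $\mathcal S$ is

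$$
\Gamma(\mathcal S)=\sum_{i\in\mathcal S}\big(\ell(\mathcal S)-\tau_i\big)_+ . \tag{4}
$$

The next lemma is the standard first-order bound of design theory [14], adapted to the constraints $x_i\le1$.

*Lemma 1:* If $|\mathcal S|=k$ and $\mathbf F(\mathcal S)\succ\mathbf 0$, then $1/\eta(\mathcal S)\le1+\Gamma(\mathcal S)/n$.

*Proof:* Every feasible $\mathbf x$ satisfies $\sum_{i\notin\mathcal S}x_i=\sum_{i\in\mathcal S}(1-x_i)$. Hence

$$
\operatorname{tr}\big(\mathbf F^{-1}(\mathcal S)\mathbf F(\mathbf x)\big)-n=\sum_{i\notin\mathcal S}x_i\tau_i-\sum_{i\in\mathcal S}(1-x_i)\tau_i\le\sum_{i\in\mathcal S}(1-x_i)\big(\ell(\mathcal S)-\tau_i\big)\le\Gamma(\mathcal S).
$$

The AM-GM inequality finishes the proof. ■

## III. Algorithm Analysis: Tracking Leverage Scores

### A. The Greedy Algorithm

The following is an equivalent form of [1, Algorithm 1]. Ties may be broken arbitrarily.

> **Algorithm 1: Ratio Greedy Algorithm [1].**
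>
> 1. Set $\boldsymbol\psi_i=\mathbf F^{-1/2}(\mathcal N)\boldsymbol\phi_i$ and $\mathcal S_0=\varnothing$. Below, $\mathcal S_t=\{s_1,\dots,s_t\}$.
> 2. For $0\le t<n$, choose $s_{t+1}\notin\mathcal S_t$ to maximize the distance from $\boldsymbol\psi_i$ to $\operatorname{span}\{\boldsymbol\psi_j:j\in\mathcal S_t\}$.
> 3. For $n\le t<k$, choose $s_{t+1}\notin\mathcal S_t$ to maximize $\boldsymbol\phi_i^{\rm T}\mathbf F^{-1}(\mathcal S_t)\boldsymbol\phi_i$.
> 4. Output $\mathcal S_{\rm ratio}=\mathcal S_k$.

Write $\mathbf F_t=\mathbf F(\mathcal S_t)$. For $n\le t\le k$, this matrix is nonsingular, and we set $\ell_t=\ell(\mathcal S_t)$. The sequence $\ell_t$ is nonincreasing, because $\mathbf F_t$ grows and the set of candidates shrinks. For $n\le t<t'\le k$,

$$
\det\mathbf F_{t+1}=(1+\ell_t)\det\mathbf F_t, \tag{5}
$$

$$
\operatorname{tr}(\mathbf F_t^{-1}\mathbf F_{t'})\le n+(t'-t)\,\ell_t. \tag{6}
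$$

Equation (5) is the matrix determinant lemma. Inequality (6) holds because all of $s_{t+1},\dots,s_{t'}$ were candidates at time $t$.

### B. Decay of the Largest Leverage Score

Let $\nu=\min\{n,1+\log N\}$, and recall that $L=1+\log^*n$.

*Lemma 2:* Algorithm 1 has the following properties.

- (i) If $\mathbf x\ge\mathbf 0$ and $\sum_ix_i=m$, then $\det\mathbf F(\mathbf x)\le(m\nu/n)^n\det\mathbf F_n$.
- (ii) For $4n\le t\le k$, we have $\ell_t\le\max\{32,8\nu\}\,n/t$.
- (iii) For $4Ln\le t\le k$, we have $\ell_t\le32n/t$.

*Proof:* See Appendix A. ■

Part (i) is essentially the ellipsoid argument of Di Summa et al. [8]. Part (iii) applies that argument repeatedly.

### C. Bounding the Leverage Deficit

The next lemma is the core of the article.

*Lemma 3:* For every integer $T$ with $n\le T\le k-n$,

$$
\Gamma(\mathcal S_k)\le0.11\,n+\Big(T+\frac{3n}2\Big)\ell_k+\frac k2\,\ell_k^2+1.05\sum_{t=T}^{k-n-1}\frac{t}{k-t-1}\,\ell_t^2 . \tag{7}
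$$

*Proof:* See Appendix B. ■

*Remark 1 (Why is the deficit small?):* A sensor chosen at time $t\ge n$ has leverage $\ell_t\ge\ell_k$ at that time. It can end far below $\ell_k$ only if much information is subsequently added in its direction. The later sensors were already candidates at time $t$, so (6) limits what they can add. The proof of Lemma 3 therefore compares the algorithm with its own later choices, whereas the submodular argument compares it with $\mathcal S_{\rm opt}$.

## IV. Theoretical Performance Analysis

### A. Limits of Sequential Selection: A Toy Example

Let $q,m$ be positive integers and $n=3q$. Split $\mathbb R^n$ into $q$ orthogonal blocks of dimension three. Each block contains the following sensors:

- two *anchors*, $[0,\sqrt{24m},0]^{\rm T}$ and $[0,0,\sqrt{24m}]^{\rm T}$;
- $4m$ *decoys*, each equal to $[\sqrt{3/2},0,0]^{\rm T}$;
- $20m$ *regular* sensors, namely $5m$ copies of each of the four vectors $[1,\pm1,\pm1]^{\rm T}$.

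Once the anchors are chosen, decoys are useful for a small budget but wasteful for a large one.

*Proposition 1:* This instance has the following properties.

- (a) For all $q,m$ and $k=(20m+2)q$,
$$
\left(\frac{\det\mathbf F(\mathcal S_{\rm ratio})}{\det\mathbf F(\mathcal S_{\rm opt})}\right)^{1/n}\le\Big(\frac{10}{11}\Big)^{1/3}<0.969 .
$$
- (b) Suppose $m$ exceeds an absolute constant. For every ordering of the sensors, there is a budget $k\in\{(2m+2)q,(20m+2)q\}$ at which the first $k$ sensors have D-efficiency below $0.99$ relative to $\mathcal S_{\rm opt}$.

*Proof:* See Appendix C. ■

Since $m$ is arbitrary, some constant loss is unavoidable for large budgets. We now show that it is at most 10%.

### B. Near-Optimal Results for $\mathbf P_0$

*Theorem 1:* Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N$ span $\mathbb R^n$, and let $n\le k<N$. The `Ratio` algorithm always satisfies $1/\eta(\mathcal S_{\rm ratio})\le8\nu+25$. If $k\ge5Ln$, it also satisfies

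$$
\frac1{\eta(\mathcal S_{\rm ratio})}\le1.11+C\,\frac nk\Big(L+\log\frac kn\Big), \tag{8}
$$

where $C$ is an absolute constant. Consequently, there is an absolute constant $C_0$ such that $k\ge C_0nL$ implies $\eta(\mathcal S_{\rm ratio})\ge0.9$, and hence

$$
\log\det\mathbf F(\mathcal S_{\rm ratio})\ge\log\det\mathbf F(\mathcal S_{\rm opt})-n\log\frac{10}9 . \tag{9}
$$

*Proof:* For $k\le4n$, Lemma 2(i) and $\det\mathbf F_k\ge\det\mathbf F_n$ give $1/\eta\le4\nu$. For $k>4n$, we use $\Gamma(\mathcal S_k)\le k\ell_k$. Lemmas 1 and 2(ii) then give $1/\eta\le1+\max\{32,8\nu\}\le8\nu+25$.

Now let $k\ge5Ln$, and apply Lemma 3 with $T=4Ln\le k-n$. By Lemma 2(iii), the second and third terms of (7) are at most $176Ln^2/k$ and $512n^2/k$. In the last term, both $t$ and $k-1-t$ lie in $[n,k]$. Since $k\ge5$,

$$
\sum_{t=T}^{k-n-1}\frac1{t(k-1-t)}=\frac1{k-1}\sum_{t=T}^{k-n-1}\Big(\frac1t+\frac1{k-1-t}\Big)\le\frac{2.5}{k}\Big(1+\log\frac kn\Big).
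$$

The last term of (7) is therefore at most $2688\,n^2(1+\log(k/n))/k$. Lemma 1 yields (8) with $C=3400$.

Finally, if $k\ge C_0nL$ and $C_0\ge5$, the error term in (8) is at most $C(1+\log C_0)/C_0$. For large $C_0$ this is less than $10/9-1.11$. ■

*Remark 2 (How does Theorem 1 compare with earlier bounds?):*

- Unlike (1), the bound (9) has coefficient one on the optimum and involves neither $\epsilon$ nor $\mathbf F(\mathcal N)$.
- Algorithm 1 uses $k$ only to stop. A single ordering of the sensors is therefore 90% efficient for all budgets $k\ge C_0nL$ simultaneously.
- The constants $C$ and $C_0$ are crude, so (8) is an asymptotic statement. For small $k/n$, we do not claim to improve on [11]. On a given instance, Lemma 1 supplies a computable guarantee for any $k$.

### C. Near-Optimal Results With a Prior

Let $\mathbf F_0\succ\mathbf 0$ be a prior information matrix. Replace $\mathbf F(\cdot)$ by $\mathbf F_0+\mathbf F(\cdot)$ in the problem and in all definitions, and apply the rule in line 3 of Algorithm 1 from $t=0$. For $\mathbf F_0=\varepsilon\mathbf I$, this is the algorithm of [3], called `Approx` in [1].

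*Corollary 1:* For every $\mathbf F_0\succ\mathbf 0$, this algorithm satisfies (8) for $k\ge5Ln$ and (9) for $k\ge C_0nL$, with the same constants.

*Proof:* Relations (5) and (6) now hold for all $t\ge0$. The proofs of Lemmas 1 and 3 are unchanged. The proof of Lemma 2(iii) uses line 2 of Algorithm 1 only to obtain $1+\ell_{2n}\le2n$. That bound now follows from (12) below with $t=0$. The proof of Theorem 1 then applies. ■

## V. Conclusion

For budgets above a constant multiple of $n(1+\log^*n)$, greedy sensor selection without repetition retains at least 90% of the optimal value of $\det(\mathrm{FIM})^{1/n}$. Its worst-case efficiency for large budgets lies between $0.9$ and $0.969$. Finding the exact value, and sharpening the error term for moderate budgets, are open problems.

## Appendix A: Proof of Lemma 2

All time indices below are at most $k$.

*Step 1: A determinant bound.* Let $\mathbf u_1,\dots,\mathbf u_n$ be an orthonormal basis, let $\mathbf P_j=\sum_{i\ge j}\mathbf u_i\mathbf u_i^{\rm T}$, and let $d_1\ge\dots\ge d_n>0$. Suppose $\mathbf X\succeq\mathbf 0$ satisfies $\operatorname{tr}(\mathbf P_j\mathbf X)\le md_j$ for all $j$. We claim that

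$$
\det\mathbf X\le\Big(\frac{m\theta}n\Big)^n\prod_{j=1}^nd_j,\qquad\theta=\min\Big\{n,\ 1+\log\frac{d_1}{d_n}\Big\}. \tag{10}
$$

To see this, put

$$
\mathbf M=\sum_{j=1}^n\frac{\mathbf u_j\mathbf u_j^{\rm T}}{d_j}=\frac{\mathbf P_1}{d_1}+\sum_{j=2}^n\Big(\frac1{d_j}-\frac1{d_{j-1}}\Big)\mathbf P_j .
$$

Since $1-y\le\min\{1,\log(1/y)\}$ on $(0,1]$,

$$
\operatorname{tr}(\mathbf M\mathbf X)\le m\Big(1+\sum_{j=2}^n\Big(1-\frac{d_j}{d_{j-1}}\Big)\Big)\le m\theta .
$$

The AM-GM inequality gives (10).

*Step 2: The first $n$ selections.* Let $\mathbf u_1,\dots,\mathbf u_n$ be the Gram-Schmidt basis of $\boldsymbol\psi_{s_1},\dots,\boldsymbol\psi_{s_n}$. By the greedy rule,

$$
d_j:=\|\mathbf P_j\boldsymbol\psi_{s_j}\|^2=\max_{i\in\mathcal N}\|\mathbf P_j\boldsymbol\psi_i\|^2 .
$$

Since $\sum_i\boldsymbol\psi_i\boldsymbol\psi_i^{\rm T}=\mathbf I$, we have $1\ge d_1\ge\dots\ge d_n\ge1/N$. Also, $\prod_jd_j=\det\mathbf F_n/\det\mathbf F(\mathcal N)$. Applying (10) to $\mathbf X=\sum_ix_i\boldsymbol\psi_i\boldsymbol\psi_i^{\rm T}$ proves (i).

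By (5) and (i), $(1+\ell_{2n})^n\le\det\mathbf F_{2n}/\det\mathbf F_n\le(2\nu)^n$. Thus

$$
1+\ell_{2n}\le2\nu\le2n. \tag{11}
$$

*Step 3: A window of $2n$ selections.* Let $\mathbf F_t\succ\mathbf 0$. Leverage scores do not depend on the basis, so we may assume $\mathbf F_t=\mathbf I$. A QR factorization gives an orthonormal basis with $\boldsymbol\phi_{s_{t+j}}\in\operatorname{span}\{\mathbf u_1,\dots,\mathbf u_j\}$ for $1\le j\le n$.

The symmetric matrix $\mathbf F_{t+j-1}$ acts as the identity on the range of $\mathbf P_j$, so $\mathbf P_j\preceq\mathbf F_{t+j-1}^{-1}$. Set $d_j=1+\ell_{t+j-1}$. By (6),

$$
\operatorname{tr}(\mathbf P_j\mathbf F_{t+2n})\le n+2n\,\ell_{t+j-1}\le2n\,d_j .
$$

By (5), $\prod_jd_j=\det\mathbf F_{t+n}$ and $(1+\ell_{t+2n})^n\le\det\mathbf F_{t+2n}/\det\mathbf F_{t+n}$. Since $d_n\ge1$, (10) gives

$$
1+\ell_{t+2n}\le2\min\{n,\ 1+\log(1+\ell_t)\}. \tag{12}
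$$

Put $y_j=(1+\ell_{2jn})/9$. Then $y_1\le n$ by (11). As $2+2\log9<7$, (12) gives

$$
9y_{j+1}\le7+2\log y_j\le9\max\{1,\log y_j\}.
$$

After $\log^*n$ iterations we obtain $y_L\le1$, that is,

$$
\ell_{2Ln}\le8. \tag{13}
$$

*Step 4: Decay at rate $1/t$.* Relations (5), (6) and the AM-GM inequality give

$$
(1+\ell_{t+m})^{m/n}\le1+m\ell_t/n. \tag{14}
$$

Suppose $\ell_T\le A$, where $T\ge n$ and $A\ge8$. We show by induction that $\ell_{T+2^jn}\le A/2^j$ for $j\ge1$. For $j=1$, (14) gives $(1+\ell_{T+2n})^2\le1+2A\le(1+A/2)^2$. For the inductive step, take $t=T+2^jn$ and $m=2^jn$ in (14):

$$
(1+\ell_{T+2^{j+1}n})^{2^j}\le1+A\le\Big(1+\frac A4\Big)^2\le\Big(1+\frac A{2^{j+1}}\Big)^{2^j}.
$$

The last step is Bernoulli's inequality.

By monotonicity, $\ell_{T+m}\le2An/m$ for all $m\ge1$. Hence $\ell_t\le4An/t$ for $t\ge2T$. Taking $T=2n$ and $A=\max\{8,2\nu\}$ proves (ii), by (11). Taking $T=2Ln$ and $A=8$ proves (iii), by (13). ■

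## Appendix B: Proof of Lemma 3

*Step 1: A scalar potential.* Let $r=2.1$ and $\mu(z)=rz/(1+rz)$. For $z\ge0$ and $0<\omega\le1$, define

$$
G(z,\omega)=z\mu(z)\log\frac1\omega+\int_\omega^1\big(\mu(z)-w\big)_+\frac{dw}w . \tag{15}
$$

Then $G(0,\omega)=0$, and $G$ is continuously differentiable in $z$. We construct a function $V\ge0$ such that, for all $z>0$ and $0<\omega\le1$,

$$
\frac{\partial G}{\partial z}\le V(z)+\mu(z)\Big(\frac1\omega-1\Big),\qquad\int_0^\infty V(z)\,dz\le0.11 . \tag{16}
$$

Put $\sigma=1/(1+rz)$, so that $\mu=1-\sigma$ and $\mu'=r\sigma^2$. Define

$$
a_-=(z\mu)'=1-\sigma^2,\qquad a_+=a_-+\mu'=1+1.1\,\sigma^2 .
$$

With $X=\mu/\omega$, differentiation of (15) gives $\partial G/\partial z=a_-\log(1/\omega)+\mu'(\log X)_+$. Therefore

$$
\frac{\partial G}{\partial z}-\mu\Big(\frac1\omega-1\Big)=\max\{a_-\log X,\ a_+\log X\}-X-a_-\log\mu+\mu .
$$

For $a>0$, we have $a\log X-X\le g(a):=a\log a-a$. So the first inequality in (16) holds with $V=V_1+V_2$, where

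$$
V_1=g(a_-)-a_-\log\mu+\mu=(1-\sigma)\big[(1+\sigma)\log(1+\sigma)-\sigma\big]\ge0,
$$

$$
V_2=\big(g(a_+)-g(a_-)\big)_+ .
$$

Changing variables gives $\int_0^\infty V\,dz=r^{-1}\int_0^1V\sigma^{-2}\,d\sigma$. An antiderivative of $V_1\sigma^{-2}$ is $2\sigma-(1+\sigma)^2\sigma^{-1}\log(1+\sigma)$, which tends to $-1$ as $\sigma\to0$. Hence

$$
\int_0^1V_1\sigma^{-2}\,d\sigma=3-4\log2<0.2275 .
$$

To bound $V_2$, note that $g^{(5)}<0$. By Taylor's theorem, $g(1+u)$ is at most $-1+u^2/2-u^3/6+u^4/12$ for $u\ge0$, and at least this polynomial for $-1<u\le0$. Consequently,

$$
g(a_+)-g(a_-)\le0.105\,\sigma^4-0.3885\,\sigma^6+0.038675\,\sigma^8\le0.105\,\sigma^4-\frac{\sigma^6}3 .
$$

It follows that

$$
\int_0^1V_2\sigma^{-2}\,d\sigma\le\int_0^{\sqrt{0.315}}\Big(0.105\,\sigma^2-\frac{\sigma^4}3\Big)d\sigma=0.014\,(0.315)^{3/2}<0.0025 .
$$

Thus $\int_0^\infty V\,dz<0.23/2.1<0.11$, which proves (16).

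*Step 2: Eigenvalues relative to the final FIM.* For $0\le t<k$, let $p_t=\boldsymbol\phi_{s_{t+1}}^{\rm T}\mathbf F_k^{-1}\boldsymbol\phi_{s_{t+1}}$. Then

$$
\Gamma(\mathcal S_k)=\sum_{t=0}^{k-1}(\ell_k-p_t)_+ .
$$

For $n\le t\le k$, let $\omega_{t,1}\le\dots\le\omega_{t,n}$ be the eigenvalues of $\mathbf F_k^{-1/2}\mathbf F_t\mathbf F_k^{-1/2}$. Adding a positive semidefinite matrix does not decrease any ordered eigenvalue [15, Corollary 4.3.12]. Hence $0<\omega_{t,j}\le\omega_{t+1,j}\le1$. Taking traces, and using (5) and (6), we get

$$
\sum_j(\omega_{t+1,j}-\omega_{t,j})=p_t,\qquad\sum_j\log\frac{\omega_{t+1,j}}{\omega_{t,j}}=\log(1+\ell_t), \tag{17}
$$

$$
\sum_j\Big(\frac1{\omega_{t,j}}-1\Big)\le(k-t)\,\ell_t. \tag{18}
$$

*Step 3: Counting the deficient selections.* Let

$$
\mathcal B=\{t:\ T\le t<k-n,\ p_t<\ell_k\},
$$

and let $\beta_t\in\{0,1\}$ indicate whether $t\in\mathcal B$. For $T\le t\le k-n$, define

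$$
z_t=\frac{|\mathcal B\cap[T,t)|}{k-t},\qquad\Xi_t=\sum_{j=1}^nG(z_t,\omega_{t,j}).
$$

Then $z_T=0$ and $\Xi_T=0$. From $(k-t-1)z_{t+1}=(k-t)z_t+\beta_t$, we obtain

$$
(k-t)(z_{t+1}-z_t)=z_{t+1}+\beta_t\ge0. \tag{19}
$$

*Step 4: One iteration.* Fix $T\le t<k-n$, and write $\bar\mu=\mu(z_{t+1})$. First change $z_t$ to $z_{t+1}$ with the eigenvalues fixed. Since $\mu$ is increasing, (16), (18) and (19) give

$$
\sum_jG(z_{t+1},\omega_{t,j})-\Xi_t\le n\int_{z_t}^{z_{t+1}}V\,dz+\bar\mu\,(z_{t+1}+\beta_t)\,\ell_t. \tag{20}
$$

Next change the eigenvalues with $z_{t+1}$ fixed. By (15) and (17),

$$
\sum_jG(z_{t+1},\omega_{t,j})-\Xi_{t+1}=\bar\mu\,z_{t+1}\log(1+\ell_t)+\sum_j\int_{\omega_{t,j}}^{\omega_{t+1,j}}(\bar\mu-w)_+\frac{dw}w . \tag{21}
$$

The last sum is nonnegative. Dropping the positive part and using (17) shows that it is also at least $\bar\mu\log(1+\ell_t)-p_t$. For either value of $\beta_t$, it is therefore at least $\beta_t\big(\bar\mu\log(1+\ell_t)-p_t\big)$. Subtracting (21) from (20) yields

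$$
\Xi_{t+1}-\Xi_t\le n\int_{z_t}^{z_{t+1}}V\,dz+\beta_tp_t+\bar\mu\,(z_{t+1}+\beta_t)\big(\ell_t-\log(1+\ell_t)\big).
$$

For the last term, we use three bounds:

$$
\mu(z)(z+1)\le rz,\qquad z_{t+1}\le\frac t{k-t-1},\qquad0\le\ell_t-\log(1+\ell_t)\le\frac{\ell_t^2}2 .
$$

Summing over $t$ and using (16) gives

$$
\Xi_{k-n}\le0.11\,n+\sum_{t\in\mathcal B}p_t+1.05\sum_{t=T}^{k-n-1}\frac t{k-t-1}\,\ell_t^2 . \tag{22}
$$

*Step 5: The final value of the potential.* At time $k-n$ we have $z:=z_{k-n}=|\mathcal B|/n$, and $z\mu(z)=z-\mu(z)/r\ge z-1/2$. By (17) and $\omega_{k,j}=1$,

$$
\sum_j\log\frac1{\omega_{k-n,j}}=\sum_{t=k-n}^{k-1}\log(1+\ell_t)\ge n\log(1+\ell_k).
$$

Dropping the nonnegative integral in (15), we obtain

$$
\Xi_{k-n}\ge\Big(|\mathcal B|-\frac n2\Big)\log(1+\ell_k)\ge|\mathcal B|\,\ell_k-\frac k2\,\ell_k^2-\frac n2\,\ell_k. \tag{23}
$$

Inequalities (22) and (23) bound $\sum_{t\in\mathcal B}(\ell_k-p_t)$. The other indices in $[T,k-n)$ contribute nothing to $\Gamma(\mathcal S_k)$. Each of the remaining $T+n$ indices contributes at most $\ell_k$. Adding these contributions gives (7). ■

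## Appendix C: Proof of Proposition 1

Define

$$
f_h(u)=(h+u/2)(24+h-u)^2 .
$$

Consider a set $\mathcal S$ of $(hm+2)q$ sensors that contains $umq$ decoys. Put $h'=h$ if $\mathcal S$ contains all anchors, and $h'=h+2/m$ otherwise. Then $\mathcal S$ has at most $(h'-u)mq$ regular sensors.

The first diagonal entries of the blocks of $\mathbf F(\mathcal S)$ have average at most $m(h'+u/2)$. The other diagonal entries have average at most $m(24+h'-u)$. Hadamard's inequality and the AM-GM inequality give

$$
\det\mathbf F(\mathcal S)\le\big(m^3f_{h'}(u)\big)^q. \tag{24}
$$

Equality holds for $(h,u)=(20,0)$ when we take all anchors and all regular sensors. It also holds for $(h,u)=(2,2)$ when we take all anchors and $2m$ decoys per block.

*Part (a).* Each block of $\mathbf F(\mathcal N)$ equals $\operatorname{diag}(26m,44m,44m)$. The squared norms of the whitened anchors, decoys and regular sensors are, respectively,

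$$
\frac6{11},\qquad\frac3{52m},\qquad\frac1{26m}+\frac1{22m}.
$$

The anchors are mutually orthogonal and have the largest norm, so they are selected first. After that, a decoy has squared distance $3/(52m)$ from the selected span, and a regular sensor has $2/(52m)$. Both distances vanish in a block once one of its decoys is chosen. The next $q$ steps therefore select one decoy per block.

Now consider a block with both anchors, $j\ge1$ decoys and no regular sensor selected. A decoy in this block has leverage $1/j$, and a regular sensor has leverage

$$
\frac2{3j}+\frac1{12m}.
$$

For $j<4m$ this is less than $1/j$. For $j=4m$ it equals $1/(4m)$, which is less than the leverage of any decoy remaining in another block. Hence all $4mq$ decoys are selected before any regular sensor. By (24),

$$
\left(\frac{\det\mathbf F(\mathcal S_{\rm ratio})}{\det\mathbf F(\mathcal S_{\rm opt})}\right)^{1/q}\le\frac{f_{20}(4)}{f_{20}(0)}=\frac{22\cdot40^2}{20\cdot44^2}=\frac{10}{11}.
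$$

Taking cube roots proves (a).

*Part (b).* On $[0,4]$, the function $f_2$ is increasing and $f_{20}$ is decreasing. Any ordering has either at most $1.6\,mq$ decoys among its first $(2m+2)q$ sensors, or at least $1.6\,mq$ decoys among its first $(20m+2)q$ sensors. The corresponding ratios are

$$
\frac{f_2(1.6)}{f_2(2)}=\frac{2.8\cdot24.4^2}{3\cdot24^2}<0.966,\qquad\frac{f_{20}(1.6)}{f_{20}(0)}=\frac{20.8\cdot42.4^2}{20\cdot44^2}<0.966 .
$$

As $m\to\infty$, $f_{h+2/m}\to f_h$ uniformly on $[0,4]$. Since $0.966<0.99^3$, (24) proves (b) for all $m$ above an absolute constant. ■
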